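\documentclass[abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\defemph}[1]{\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ext}[1]{\mathbf{ext}(#1)}
\newcommand{\res}{\mathtt{res}}

\title{Exact Tight Optimistic Estimators for Quasiconvex Objectives: I.I.D.\ Data Halve the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-bound subgroup discovery prunes with the tight optimistic estimator, the best objective value among all subsets of a subgroup. For a quasiconvex function of the subgroup size and $d$ additive statistics, the general exact method inspects $\Theta(m^d)$ subsets of a subgroup of size $m$. We show that on i.i.d.\ data the exponent drops to $d/2$, whatever the distribution. Suppose that $d\ge2$ is fixed, that the statistics are integers, and that their magnitude and the number of selectors are polynomial in the sample size $n$. We give a deterministic algorithm that is always exact and that, with high probability, needs $O(m^{d/2}n^{\eps})$ calls to a data-independent oracle for the objective, for all subgroups simultaneously and any fixed $\eps>0$. Apart from these calls it takes time $O(m^{(d+1)/2}n^{\eps})$, and time $O(mn^{\eps})$ for objectives of size, mean, and variance. In this oracle model, $\Omega(m^d)$ calls are necessary in the worst case, and the exponent $d/2$ is optimal for i.i.d.\ data whenever $d$ is even.
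\end{abstract}

\section{Introduction}
Subgroup discovery searches for simple descriptions of subpopulations in which a target behaves unusually \citep{klosgen1996,wrobel1997}. Such a description is most useful if the members of the group also agree with each other, that is, if a local model fits them well. To certify that no better description exists, branch-and-bound search needs upper bounds on the objective $f$. The strongest bound that ignores the description language is the \emph{tight optimistic estimator} \citep{grosskreutz2008}
\begin{equation}
\hat f(Q)=\max\{f(R):R\subseteq Q\}\enspace .
\label{eq:tight}
\end{equation}
It is known to be computable in linear time, after sorting, for monotone objectives of size and central tendency \citep{lemmerich2016}. \citet{boley2017} achieved the same for objectives that correct the coverage by the absolute deviation from the median, and observed speed-ups of up to three orders of magnitude. They proposed two directions for further work. The first is to handle mean and variance, where there are quadratically many candidate subsets. The second is to handle multidimensional targets and statistical models, as in exceptional model mining \citep{duivesteijn2016}.

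Both directions lead to objectives of the form
\begin{equation}
f(R)=F\Big(|R|,\ \sum_{x\in R}\phi_1(x),\ \dots,\ \sum_{x\in R}\phi_d(x)\Big)\enspace ,
\label{eq:obj}
\end{equation}
where the $\phi_i$ are sufficient statistics of the model. For likelihood ratios, the $t$-score, and many other choices, $F$ is quasiconvex. The maximum in Eq.~\eqref{eq:tight} is then attained at one of the $O(m^d)$ vertices of a zonotope, where $m=|Q|$. Enumerating these vertices is the standard method in convex combinatorial optimization \citep{onn2004}; see \citet{han2026} for a recent account. Its cost is $m^2$ for mean and variance and already $m^5$ for a regression line. Approximations are cheaper, by polytope approximation \citep{dudley1974} or by linearizing the objective \citep{agarwal2006}. For the exact value, however, no algorithm that treats $F$ as an oracle can avoid the enumeration in the worst case (Sec.~\ref{sec:lower}).

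In this paper we show that \emph{sampling alone} removes this obstacle to a large extent. If the data are an i.i.d.\ sample, as \citet{boley2017} assume in their statistical evaluation, then with high probability the exact estimator can be computed with about
\[
m^{d/2}\quad\text{instead of}\quad m^d
\]
oracle calls (Thm.~\ref{thm:main}). We assume fixed $d$, polynomially bounded integer statistics, and polynomially many selectors. We assume nothing else about the distribution: it may have atoms, degenerate covariance, or structure at many scales, and it may be chosen adversarially for $F$. Nor does $F$ have to be smooth or have an isolated optimum. For $d=2$ the bound is almost linear for every quasiconvex objective, and for every even $d$ the exponent cannot be improved (Thm.~\ref{thm:lower}).

The algorithm (Sec.~\ref{sec:alg}) refines a cover of the space of directions wherever the comparison with the best known subset is still close. The cover consists of Macbeath regions, an idea taken from polytope approximation \citep{arya2017,abdelkader2018}. The main work is to show that a random sample cannot produce close comparisons in too many regions (Sec.~\ref{sec:half}). This is in the spirit of smoothed analysis \citep{beier2006}, but there the input is perturbed by noise of bounded density, whereas our only randomness is which individuals were drawn. The Littlewood--Offord theorem for polytopes of \citet{odonnell2019} is also related. It bounds the probability of being near the boundary of a polytope, whereas we control the whole set of nearly tight constraints.

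\section{Subgroup Discovery with Additive Statistics}
\label{sec:prelim}
We write $(u)_+=\max\{u,0\}$ and $D=d+1$, where $d\ge2$ is fixed. A parameter $N$ bounds the sizes of all inputs, and logarithms are natural unless a base is given. Appendix~\ref{apx:notation} lists the main symbols.

\subsection{Statistics, selectors, and quasiconvex objectives}
\label{sec:objectives}
The \defemph{population} $P$ consists of $n\le N/2$ entities. Each entity $x$ has a \defemph{statistic vector}
\[
v(x)=(1,\phi_1(x),\dots,\phi_d(x))\in\Z^D\quad\text{with}\quad\|v(x)\|_\infty\le N\enspace .
\]
A \defemph{selector} $\sigma$ is a Boolean function of an entity, and its \defemph{extension} $\ext\sigma$ is the set of entities in $P$ that satisfy it. For $R\subseteq P$ let $z(R)=\sum_{x\in R}v(x)$. All these sums lie in $B=\Z^D\cap[-N^2,N^2]^D$.

\begin{definition}
An objective $f(R)=F(z(R))$ with $F:\R^D\to\R\cup\{\pm\infty\}$ is \defemph{quasiconvex} if all sets $\{z:F(z)\le\tau\}$ are convex.
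\end{definition}

Suprema of quasiconvex functions are quasiconvex. Hence the class contains every objective
\begin{equation}
f(R)=\sup_\vartheta\, g\big(\vartheta,\ip{u_\vartheta}{z(R)}\big)
\label{eq:sup}
\end{equation}
in which $g$ is non-decreasing in its second argument. The dependence on the model parameter $\vartheta$ is arbitrary. Three examples show the scope of the class.
\begin{itemize}
\item The \defemph{log-likelihood ratio} $\sup_\vartheta\sum_{x\in R}\log(p_\vartheta(x)/p_0(x))$ in an exponential family has the form \eqref{eq:sup}, also if $\vartheta$ is restricted, say by a variance floor. For Gaussians without restriction it is the weighted Kullback--Leibler divergence \citep[see][]{proenca2022}.
\item Let $L_\vartheta(R)$ be the squared error on $R$ of a constant or linear prediction $\vartheta$, and let $L(P)>0$ be the least error on $P$. The \defemph{dispersion-corrected coverage of the statement} $\vartheta$ is $(|R|/|P|-L_\vartheta(R)/L(P))_+$. Combining it monotonically with any measure of how exceptional $\vartheta$ is, and maximizing over $\vartheta$, gives the form \eqref{eq:sup}.
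\item Let $S(R)=\sum_{x\in R}(y(x)-\mathtt{mean}(P))$ for a scalar target $y$. The one-sided \defemph{$t$-score} with regularizer $\lambda>0$ is $\sup_\vartheta S(R)_+/\sqrt{L_\vartheta(R)+\lambda}$, over constants $\vartheta$. It is quasiconvex, with $F=\infty$ where some $L_\vartheta$ is negative, because each condition $S_+^2\le\tau^2(L_\vartheta+\lambda)$ is convex.
\end{itemize}
In these examples $F$ depends on the population through $z(P)$. Our results allow this, since $z(P)$ has only $|B|=N^{O(1)}$ possible values.

\subsection{Optimistic estimators and the cost model}
Branch-and-bound discards all refinements of $\sigma$ if $\hat f(\ext\sigma)$ is at most the best value found so far. Our subject is the cost of computing $\hat f(Q)$ for one subgroup $Q$ of size $m\ge1$.

We access the objective by two kinds of \defemph{oracle calls}. The first evaluates $F$ at a point of $B$. The second takes a value $\tau$ of $F$ on $B$ and a direction $\theta$, and returns a maximizer in
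\[
c_\tau(\theta)=\max\{\ip\theta z: z\in B,\ F(z)\le\tau\}\enspace .
\]
Neither call looks at $Q$. The second is a convex integer program in fixed dimension, which Lenstra-type methods solve in time $(\log N)^{O(1)}$ from a separation routine for the sublevel set \citep[see][]{dadush2011}.

We access the data by \defemph{halfspace queries}, which return the sum of $v(x)$ over all $x\in Q$ with $\ip\theta{v(x)}>0$. A \defemph{step} is an oracle call, a halfspace query, or an arithmetic operation. Sec.~\ref{sec:time} converts steps to running time.

\section{Computing Tight Optimistic Estimators on Samples}
We first recall why directions suffice to compute $\hat f$. We then give an algorithm that is correct on every input, and finally bound its cost on random samples.

\subsection{The standard case: all directions}
The convex hull of the sums $z(R)$, $R\subseteq Q$, is a zonotope with support function
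\[
H(\theta)=\sum_{x\in Q}\ip\theta{v(x)}_+\enspace .
\]
Its $O(m^d)$ vertices are the sums over halfspaces. The following observation replaces their enumeration by a comparison of two convex functions.

\begin{prop}
\label{prop:dual}
Let $\beta<1/(D!\,(2N^2)^D)$. If $H(\theta)\le c_\tau(\theta)+\beta\|\theta\|_\infty$ for all $\theta$, then $\hat f(Q)\le\tau$.
\end{prop}
\begin{proof}
The convex hull of $\{z\in B:F(z)\le\tau\}$ has integer vertices in $B$. By Cramer's rule it is described by inequalities with integer normals $\theta$ satisfying $\|\theta\|_\infty\le D!\,(2N^2)^D$. A subset sum outside the hull would violate one of them by at least $1$, contrary to the assumption. So all subset sums lie in the hull, where $F\le\tau$ by quasiconvexity.
\end{proof}

By homogeneity it suffices to consider the $2D$ facets of the cube $[-1,1]^D$. For each facet we use a \defemph{chart} $t\mapsto\theta(t)$, which inserts a fixed coordinate $\pm1$ into $t\in\R^d$. Within a chart we write $\ell_x(t)=\ip{\theta(t)}{v(x)}$ and regard $H=\sum_{x\in Q}(\ell_x)_+$ and $c_\tau$ as functions of $t$. Both are convex and $dN^2$-Lipschitz in the maximum norm. One halfspace query yields the sum of $R_t=\{x\in Q:\ell_x(t)>0\}$, and hence the \defemph{tangent} $H_t=\sum_{x\in R_t}\ell_x$. It satisfies $H_t\le H$ and $H_t(t)=H(t)$.

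\subsection{Refining only where the comparison is close}
\label{sec:alg}
For a tolerance $\beta>0$, define the \defemph{Macbeath region} of $t$ as
\[
M_\beta(t)=\{u\in[-1,1]^d: H(t+u)+H(t-u)-2H(t)\le\beta\}\enspace .
\]
It is convex and symmetric, and it contains the cube of radius $\min\{1,\beta/(2dN^2)\}$. We write $\|\cdot\|_{t,\beta}$ for the norm with this unit ball. The following properties are standard; Appendix~\ref{apx:add} proves them.

\begin{lem}
\label{lem:mac}
(i) For $r\ge1$ we have $M_\beta(t)\subseteq M_{r\beta}(t)\subseteq rM_\beta(t)$.
(ii) On $t+M_\beta(t)$ we have $H\le H_t+\beta$.
(iii) If $\|t'-t\|_{t,\beta}\le1/8$, then the norms $\|\cdot\|_{t,\beta}$ and $\|\cdot\|_{t',\beta}$ are within a factor $4$ of each other.
\end{lem}

Fix a small constant $\eps'>0$ and put $r=\lceil N^{\eps'}\rceil$. \defemph{Level} $j$ uses the tolerance $\beta_j=2dN^2r^{-j}$. The last level $k$ is the first whose tolerance satisfies the bound in Prop.~\ref{prop:dual}, so $k=O(1)$. A \defemph{cell} of level $j$ with center $t$ is a set $t+\Pi$, where $\Pi$ is a symmetric parallelotope with
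\[
\kappa_0M_{\beta_j}(t)\subseteq\Pi\subseteq2^{-10}M_{\beta_j}(t)
\]
and $\kappa_0>0$ depends only on $d$. Three halfspace queries give a separation oracle for $M_{\beta_j}(t)$. The ellipsoid method therefore finds such a $\Pi$ in $(\log N)^{O(1)}$ steps \citep[Sec.~4.6]{gls1988}.

Since $M_{\beta_0}(t)=[-1,1]^d$, we can start with $O(1)$ cells of level $0$ that cover $[-1,1]^d$ in every chart. We initialize $\tau=F(0)$ and perform the following for $j=0,\dots,k$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{enumerate}
\item \textbf{Update.} For every cell of level $j$ in every chart, with center $t$, replace $\tau$ by $\max\{\tau,f(R_t)\}$. If $j=k$, return $\tau$.
\item \textbf{Prune.} In every cell of level $j$, with center $t$, find a \defemph{witness}: a point that minimizes $c_\tau-H_t$ over the cell up to an additive error $\beta_j$. Discard the cell if $c_\tau-H_t\ge2\beta_j$ at the witness.
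\item \textbf{Refine.} In every remaining cell $t+\Pi$, take a grid of $O(r^d)$ points whose translates of $\kappa_0\Pi/(2r)$ cover the cell. Scan the grid. Make a point the center of a new cell of level $j+1$ unless it lies in $t'+\Pi'/2$ for an earlier child $t'+\Pi'$ of the same cell.
\end{enumerate}
\end{minipage}}
\end{center}
Finding a witness is a convex minimization in which oracle calls supply values and subgradients. The ellipsoid method does it in $(\log N)^{O(1)}$ steps.

\begin{prop}
\label{prop:correct}
After the update at level $j$, we have $H(\theta)\le c_\tau(\theta)+\beta_j\|\theta\|_\infty$ for all $\theta$. In particular, the algorithm returns $\hat f(Q)$ on every input.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:mac}(i) and (iii), each child $t'+\Pi'$ of $t+\Pi$ has $\Pi'\supseteq\kappa_0\Pi/r$. So the children cover their parent. Hence in every chart, $[-1,1]^d$ is covered by the current cells and the discarded ones.

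On a discarded cell of level $i$ we have $c_\tau\ge H_t+\beta_i\ge H$, and this persists as $\tau$ grows. On a current cell we have $H\le H_t+\beta_j\le c_\tau+\beta_j$, because $f(R_t)\le\tau$. Homogeneity gives the first claim. The second follows from Prop.~\ref{prop:dual}, since $\tau$ is always the value of a subset.
\end{proof}

Cells with different parents can overlap, but only to a bounded extent (see Appendix~\ref{apx:add}).

\begin{lem}
\label{lem:overlap}
For every chart, level $j\le k$, and point $t_0$, only $O(1)$ cells of level $j$ have their center in $t_0+M_{\beta_j}(t_0)/16$.
\end{lem}

\subsection{Reaching the exponent $d/2$: close comparisons are rare}
\label{sec:half}
A cell survives only if $H$ comes close to $c_\tau$ in it, while $H$ nowhere exceeds $c_\tau$ by much. The next theorem says that for a random subset of \emph{any} ground set this happens in few Macbeath regions. We scale the tolerance to $1$.

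\begin{theorem}
\label{thm:cluster}
Fix constants $a,W\ge1$ and $\kappa,\eps\in(0,1)$, and let $N$ be large enough. Let $(\ell_x)_{x\in X}$ be $\nu$ affine functions on $\R^d$, where $1\le\nu\le N$. Suppose their coefficients are at most $N^a$ in absolute value and they have at most $N^a$ distinct subset sums. Let $\Gamma=[-W,W]^d\cap\rho\Z^d$ with $N^{-a}\le\rho\le1$, and let $c:\Gamma\to\R$ be arbitrary.

Draw $Q\subseteq X$ uniformly at random and put $H=\sum_{x\in Q}(\ell_x)_+$. With probability at least $1-N^{-a}$ the following holds. If $H\le c$ on $\Gamma$, then every non-empty finite multiset $\Theta$ of points $t\in\Gamma$ with $H(t)\ge c(t)-1$ contains a point $t_0$ such that at least $|\Theta|/(\nu^{d/2}N^\eps)$ of its members lie in $t_0+\kappa M_1(t_0)$.
\end{theorem}

The proof, given in Appendix~\ref{apx:proof}, has a probabilistic and a geometric part. The probabilistic part shows that many of the points in $\Theta$ select nearly the same subset of $X$. Otherwise, either they differ repeatedly on large groups of similar entities, which a Sperner argument excludes, or they differ on nearly disjoint groups, and then resampling would almost surely violate $H\le c$. The geometric part shows that all directions selecting nearly the same subset fit into about $\nu^{d/2}$ regions. The square root arises as in the upper bound theorem for polytopes. We can now state the main result.

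\begin{theorem}
\label{thm:main}
Fix $d\ge2$, $\eps\in(0,1)$, and $A\ge1$. Let $P$ consist of $n\le N/2$ independent draws from any distribution of entities whose statistics are integers of absolute value at most $N$. Let $\mathcal L$ be a set of at most $N^A$ selectors and $\mathcal F$ a set of at most $N^A$ quasiconvex functions, both fixed before $P$ is drawn.

With probability $1-O(N^{-A})$, simultaneously for all $\sigma\in\mathcal L$ and $F\in\mathcal F$, the algorithm with $\eps'=\eps/(2d+2)$ computes $\hat f(\ext\sigma)$ in
\[
O\big(m^{d/2}N^{\eps}\big)\text{ steps},\qquad\text{where } m=|\ext\sigma|\ge1\enspace .
\]
The implied constants depend only on $d$, $\eps$, and $A$.
\end{theorem}
\begin{proof}
We may assume that $N$ is large. Draw $2n$ entities and keep each with probability $1/2$. Exactly $n$ are kept with probability at least $1/(2n+1)$, and in that case they are distributed as $P$. So it suffices to bound the failure probability in this experiment by $N^{-A-1}$.

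Condition on the $2n$ entities, fix $\sigma$ and $F$, and let $X$ be the $\nu$ entities that satisfy $\sigma$. Then $Q$ is a uniformly random subset of $X$. Let $a$ be a large constant. By the Chernoff bound, $\nu\le4m+O(\log N)$ except with probability $N^{-a}$.

All cells lie in $[-W,W]^d$ for $W=k+2$. Fix a chart, a level $j$, and one of the at most $|B|$ values $\tau$ of $F$ on $B$. Put $\beta'=(W+3)\beta_j$. Apply Thm.~\ref{thm:cluster} with exponent $\eps'$ to the functions $\ell_x/\beta'$, with
\[
c=\frac{c_\tau+W\beta_j}{\beta'},\qquad \rho=\frac{\beta_k}{2^{11}dN^2},\qquad\kappa=\frac1{32(W+3)}\enspace .
\]
Its hypotheses hold for large $a$. There are only $N^{O(1)}$ choices of $\sigma$, $F$, the chart, $j$, and $\tau$, with an exponent independent of $a$. So we may assume that the conclusion holds for all of them, in particular for the $\tau$ that the algorithm holds after the update at level $j$.

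Prop.~\ref{prop:correct} gives $H/\beta'\le c$ on $\Gamma$. Suppose that $K\ge1$ cells of level $j$ survive in the chart. Their witnesses satisfy $H>c_\tau-2\beta_j$. Round them to $\Gamma$. This moves each by at most $2^{-10}$ in the norm at the center of its cell, and afterwards $H\ge c_\tau-3\beta_j$, that is, $H/\beta'\ge c-1$.

By Thm.~\ref{thm:cluster} and Lemma~\ref{lem:mac}(i), at least $K/(\nu^{d/2}N^{\eps'})$ rounded witnesses lie in one set $t_0+M_{\beta_j}(t_0)/32$. Each is within $2^{-9}$ of its cell's center in the norm at that center. Applying Lemma~\ref{lem:mac}(iii) twice, it is within $1/32$ of that center in the norm at $t_0$. So all these centers lie in $t_0+M_{\beta_j}(t_0)/16$, and Lemma~\ref{lem:overlap} gives $K=O(\nu^{d/2}N^{\eps'})$.

Refining a cell and processing its children takes $r^{2d}(\log N)^{O(1)}$ steps. There are $O(1)$ levels and charts, so the total is $m^{d/2}N^{(2d+1)\eps'}(\log N)^{O(1)}=O(m^{d/2}N^\eps)$.
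\end{proof}

Because $\eps$ and $A$ are arbitrary, the factor $N^\eps$ can be read as $n^\eps$ whenever $N$ is polynomial in $n$. The theorem then covers all conjunctions of bounded length over polynomially many propositions, and all objectives that are parametrized by $z(P)$.

\section{Running Time and Optimality}

\subsection{Running time for concrete models}
\label{sec:time}
It remains to implement the halfspace queries. If $v=(1,y,\dots,y^d)$ for a scalar target $y$, a halfspace is a union of $O(1)$ intervals of target values. After sorting, Sturm sequences, binary search, and prefix sums answer a query in time $O(\log m)$.

In general we use simplex range searching in $\R^d$. For $m\le S\le m^d$ it offers preprocessing time $O(S^{1+\eps})$ and query time $O(m^{1+\eps}/S^{1/d})$ \citep{matousek1993}. We take $S=m^{d/2}$.

Under the assumptions of Thm.~\ref{thm:main}, the time spent outside the oracle calls is therefore $O(m^{d/2}N^\eps)$ in the scalar case and $O(m^{(d+1)/2}N^\eps)$ in general. Tab.~\ref{tab:models} lists some instances.

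\begin{table}[ht]
\centering
\begin{tabular}{lcccc}\toprule
Statistics & $d$ & Vertices & Oracle calls & Other time\\\midrule
mean and variance & 2 & $m^2$ & $m$ & $m$\\
two means and total variance & 3 & $m^3$ & $m^{3/2}$ & $m^2$\\
first four moments & 4 & $m^4$ & $m^2$ & $m^2$\\
regression line or bivariate Gaussian & 5 & $m^5$ & $m^{5/2}$ & $m^3$\\\bottomrule
\end{tabular}
\caption{Order of the number of zonotope vertices, and cost of the algorithm under the assumptions of Thm.~\ref{thm:main}, up to factors $N^\eps$.}
\label{tab:models}
\end{table}

\subsection{Limits of exact estimation}
\label{sec:lower}
The next result shows that the sampling assumption is needed, and that for even $d$ it yields no more than we have proved.

\begin{theorem}
\label{thm:lower}
Fix $d\ge2$ and let $N=m^{3d}$. Consider any algorithm that accesses $F$ only by oracle calls and always returns $\hat f(Q)$ for every quasiconvex $F$.
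\begin{enumerate}
\item[(a)] There are $F$ and a set $Q$ of size $m$ on which it makes $\Omega(m^d)$ calls.
\item[(b)] There are $F$ and a distribution such that, with probability at least $1-1/m$, it makes at least $\binom m{\lfloor d/2\rfloor}$ calls on an i.i.d.\ sample $Q$ of size $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z$ be the zonotope of the vectors $(1,y,\dots,y^d)$ for $y=1,\dots,l$, where $l\le m^3$. Let $F$ be $0$ on $Z$ and $2$ elsewhere. For a vertex $z$ of $Z$, let $F_z$ agree with $F$ except that $F_z(z)=1$. All these functions are quasiconvex. An answer to a call for $F$ is also valid for $F_z$, unless $z$ is the point evaluated or returned.

If $Q$ consists of distinct generators of $Z$, then $\hat f(Q)=0$ under $F$. Under $F_z$ it is $1$ whenever $z$ is a subset sum of $Q$. On $F$, the algorithm therefore needs one call for every vertex of $Z$ that is a subset sum of $Q$.

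For (a), take $l=m$ and all generators. Any $D$ of them are linearly independent, so $Z$ has $2\sum_{i\le d}\binom{m-1}i$ vertices.

For (b), take $l=m^3$ and the uniform distribution on the generators. The sample has distinct elements with probability at least $1-1/m$. For any $\lfloor d/2\rfloor$ of its values $y_i$, the polynomial $\frac12-\prod_i(y-y_i)^2$ has degree at most $d$. It is positive at the $y_i$ and negative at all other integers. So the sum of these generators is a vertex of $Z$, and different choices give different vertices.
\end{proof}

\section{Conclusion}
For quasiconvex objectives of $d$ polynomially bounded integer statistics, exact tight optimistic estimation needs about $m^d$ oracle calls in the worst case. On an i.i.d.\ sample from any distribution, about $m^{d/2}$ suffice with high probability. The guarantee holds for polynomially many subgroups at once, and the computed value is correct whether or not the data are random.

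\emph{As for applications}, one algorithm serves the $t$-score, Gaussian likelihood ratios, and dispersion-corrected regression objectives. A new objective only requires an implementation of the oracle, which does not involve the subgroup.

\emph{As for limitations}, the result is theoretical: the constants are large, and we report no experiments. It bounds the work per search node and not the number of nodes. Quasiconvexity excludes hard minimum-support constraints. In general it also excludes products of a corrected coverage with the subgroup's own mean shift, since in Eq.~\eqref{eq:sup} the parameter is optimized and not plugged in.

\emph{Two questions remain open.} For odd $d$, our upper and lower bounds differ by a factor of about $\sqrt m$. For multidimensional targets, the halfspace queries cost a further factor $\sqrt m$, which may be avoidable.

\appendix
\section{Proof of Theorem~\ref{thm:cluster}}
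\label{apx:proof}
Call $Q$ \defemph{feasible} if $H\le c$ on $\Gamma$, and call $t\in\Gamma$ \defemph{tight} if $H(t)\ge c(t)-1$. Note that $|\Gamma|=N^{O(1)}$. We use the parameters
\[
\gamma=N^{-\eps/(d(3D+9))},\qquad\eta=(\log N)^{-2},
\]
\[
T_0=\gamma^{-(2D+6)},\qquad T_1=\gamma^{-(3D+7)},\qquad T_2=\gamma^{-(3D+9)}\enspace .
\]
Thus $T_2^{d/2}=N^{\eps/2}$. Besides standard concentration inequalities, we need three classical results.
\begin{itemize}
\item A family of subsets of a $g$-element set in which every inclusion chain has at most $l$ members contains at most a fraction $l/\sqrt g$ of all subsets \citep{erdos1945}.
\item If events $E_i$ are determined by independent variables, and each variable influences at most $l\ge1$ of them, then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{1/l}$ \citep{finner1992}.
\item Every finite multiset in $\R^d$ has a \defemph{centerpoint}: every closed halfspace containing this point contains at least a fraction $1/D$ of the multiset \citep{rado1946}.
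\end{itemize}
We first exclude two configurations of tight points, chains and fans.

\subsection{Chains}
A \defemph{frame} $\Sigma$ is a non-empty set of affinely independent points of $\Gamma$. For an affine function $\ell$ put $\|\ell\|_\Sigma=\max_{t\in\Sigma}|\ell(t)|$. If $\|\ell_x\|_\Sigma\ge1/N$, the \defemph{scale} of $x$ is the power of two $s$ with $s\le\|\ell_x\|_\Sigma<2s$.

Two such elements belong to the same \defemph{class} if they have the same scale $s$ and their vectors of values on $\Sigma$ lie in the same cube of a fixed grid of side $\gamma s/(2D)$. A frame has $O(\gamma^{-D}\log N)$ classes. A class $G$ of scale $s$ is \defemph{rich} if $|G|\min\{s,1\}^2\ge T_0$.

A \defemph{chain} of length $q$ consists of rich classes $G_1,\dots,G_q$ of one frame, with scales $s_1,\dots,s_q$, and tight points $t_1,\dots,t_q$ such that
\[
\ell_x(t_j)\ge\gamma s_j/2\ \text{ for }x\in G_j,\qquad
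\ell_x(t_j)\le0\ \text{ for }x\in G_1\cup\dots\cup G_{j-1}\enspace .
\]
These conditions force the classes to be distinct, and hence disjoint.

\begin{lem}
\label{lem:chain}
There is a constant $q$ such that $Q$ is feasible and has a chain of length $q$ with probability at most $N^{-a}/2$.
\end{lem}
\begin{proof}
Fix the frame, the classes, and the part of $Q$ outside these classes. Let $E$ be the event that $Q$ is feasible and suitable points $t_j$ exist. Reveal $Q\cap G_j$ in the order $j=q,\dots,1$. Given the parts revealed before step $j$, let $\mathcal A$ be the family of values of $Q\cap G_j$ that can be completed to an outcome in $E$.

Suppose $C\subset C'$ both belong to $\mathcal A$, with completions $Q$ and $Q'$. Let $t_j$ be the point belonging to $Q$. The classes $G_1,\dots,G_{j-1}$ contribute nothing at $t_j$. So passing from $Q$ to $Q'$ increases $H(t_j)$ by at least $|C'\setminus C|\gamma s_j/2$. Since $t_j$ is tight for $Q$ and $Q'$ is feasible, $|C'\setminus C|\le2/(\gamma s_j)$.

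Inclusion chains in $\mathcal A$ thus have at most $3/(\gamma\min\{s_j,1\})$ members. By Erd\H{o}s's bound and richness, $\Pr[Q\cap G_j\in\mathcal A]\le3/(\gamma\sqrt{T_0})=3\gamma^{D+2}$. Hence $\Pr[E]\le(3\gamma^{D+2})^q$.

Summing over frames and classes gives at most $D|\Gamma|^D\cdot O(\gamma^2\log N)^q\le D|\Gamma|^D\gamma^q$. This is small enough for a large constant $q$.
\end{proof}

\subsection{Fans}
Every point $t_0\in\R^d$ defines a \defemph{base} $\pi$, with $\pi_x=-1$ if $\ell_x(t_0)>0$ and $\pi_x=1$ otherwise. There are $O(\nu^d)$ bases. Relative to a base, define the weights and the \defemph{residual}
\[
w_x(t)=(\pi_x\ell_x(t))_+,\qquad \res(t)=\sum_{x\in X}\min\{w_x(t),1\}^2\enspace .
\]
The residual measures how much the subset selected by $t$ differs from that selected by $t_0$. A \defemph{fan} consists of a base, a non-empty finite multiset $\Theta$ of tight points, and a set $Y\subseteq X$ such that
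\begin{enumerate}
\item[(a)] $\res(t)\ge T_2$ for all $t\in\Theta$;
\item[(b)] for every $x\notin Y$, at most $2\eta|\Theta|$ members of $\Theta$ have $w_x(t)>0$;
\item[(c)] $\sum_{x\in Y}\min\{m_x,1\}^2\le T_1$, where $m_x=\max_{t\in\Theta}w_x(t)$.
\end{enumerate}

\begin{lem}
\label{lem:fan}
The probability that $Q$ is feasible and has a fan is $N^{-\omega(1)}$.
\end{lem}
\begin{proof}
We have $H=g+\sum_{x\in Q}w_x$, where $g$ is the sum of the $\ell_x$ with $x\in Q$ and $\pi_x=-1$. There are $N^{O(1)}$ pairs $(\pi,g)$. Fix one and put $c'=c-g$.

Let $\mathcal D$ be the family of all $Q$ with $\sum_{x\in Q}w_x\le c'$ on $\Gamma$. Let $E\subseteq\mathcal D$ consist of those $Q$ for which some $\Theta$ and $Y$ satisfy (a)--(c) and $\sum_{x\in Q}w_x\ge c'-1$ on $\Theta$. It suffices to show $\Pr[E]=N^{-\omega(1)}$. Write $\xi_x=1$ for $x\in Q$ and $\xi_x=-1$ otherwise, and put $J=\lceil T_1/\gamma\rceil$.

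For $t\in\Gamma$ with $\res(t)\ge T_2$, let $I_t$ consist of $J$ elements with the largest weights $w_x(t)$. Let $\omega_t$ be the least of these weights, and let $b_t^2=\sum_{x\notin I_t}w_x(t)^2$. Then $b_t^2\ge T_2-J$. Call $Q$ \emph{regular} if, for all such $t$,
\[
\Big|\sum_{x\notin I_t}\xi_xw_x(t)\Big|\le b_t\log N\qquad\text{and}\qquad|I_t\setminus Q|\ge J/3\enspace .
\]
By Hoeffding's inequality, $Q$ is regular except with probability $N^{-\omega(1)}$.

\emph{Step 1: a random set of coordinates.} Fix a regular $Q\in E$ with its $\Theta$ and $Y$. Let $U\subseteq X$ contain each element independently with probability $1/J$, and put $\Delta_t=-\sum_{x\in U}\xi_xw_x(t)$. We claim that $\Pr[\Delta_t\ge6]\ge c_0=10^{-4}$ for every $t\in\Theta$.

Write the contribution of the elements outside $I_t$ as $\mu+V$, where $\mu$ is its mean. Then $V$ is a sum of independent centered terms bounded by $\omega_t$. Its variance $\varsigma^2=(1-1/J)b_t^2/J$ tends to infinity with $N$. By regularity, $|\mu|\le b_t\log N/J=o(\varsigma)$. There are two cases.
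\begin{itemize}
\item Suppose $\omega_t\le10\varsigma$. Then $\E V^4\le3\varsigma^4+\omega_t^2\varsigma^2\le103\varsigma^4$. H\"older's inequality gives $\E V_+=\E|V|/2\ge\varsigma/22$. The Paley--Zygmund inequality then gives $V\ge\varsigma/44$ with probability at least $1/1936$. Independently, $U\cap I_t=\emptyset$ with probability at least $1/4$. Together these imply $\Delta_t\ge6$.
\item Suppose $\omega_t>10\varsigma$. By Chebyshev's inequality, $V\ge-2\varsigma$ with probability at least $3/4$. Independently, with probability at least $\frac13(1-1/J)^{J-1}\ge1/9$, the set $U\cap I_t$ is a single element outside $Q$. Together these imply $\Delta_t\ge\omega_t-3\varsigma\ge6$.
\end{itemize}
This proves the claim. Consequently, with probability at least $c_0/2$, the multiset $\Theta_U=\{t\in\Theta:\Delta_t\ge6\}$ has at least $c_0|\Theta|/2$ members.

By (c) and Markov's inequality, $\sum_{x\in U\cap Y}\min\{m_x,1\}^2\le\eta$ except with probability $\gamma/\eta=o(1)$. Since $\eta<1$, this implies $\sum_{x\in U\cap Y}m_x^2\le\eta$. Call $U$ \emph{good} if this bound and the bound on $|\Theta_U|$ both hold. Then $U$ is good with probability at least $c_0/4$.

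\emph{Step 2: resampling.} Let $U$ be good. Redraw the membership of the elements of $U$ uniformly, which gives $Q'$ with signs $\xi'$. For $t\in\Theta_U$,
\[
\sum_{x\in Q'}w_x(t)=\sum_{x\in Q}w_x(t)+\frac{\Delta_t}2+\frac12\sum_{x\in U}\xi'_xw_x(t)
\ \ge\ c'(t)+2+\frac12\sum_{x\in U}\xi'_xw_x(t)\enspace .
\]
By Hoeffding's inequality, except with probability $|\Gamma|e^{-1/(2\eta)}$, we have $\sum_{x\in U\cap Y}\xi'_xw_x(t)\ge-1$ for all $t\in\Theta$. In that case $Q'\in\mathcal D$ requires
\[
\sum_{x\in U\setminus Y}\xi'_xw_x(t)<0\qquad\text{for all }t\in\Theta_U\enspace .
\]
Each of these events has probability at most $1/2$, by symmetry. By (b), each $\xi'_x$ influences at most $2\eta|\Theta|$ of them; if this number is below $1$, the events are empty. Finner's inequality bounds their joint probability by $2^{-c_0/(4\eta)}$. Hence
\[
\Pr[Q'\in\mathcal D]\le\delta_0:=|\Gamma|e^{-1/(2\eta)}+2^{-c_0/(4\eta)}=N^{-\omega(1)}\enspace .
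\]

\emph{Step 3: double counting.} A fixed $U$ partitions the subsets of $X$ into subcubes according to their part outside $U$. The members of $\mathcal D$ that lie in subcubes where $\mathcal D$ has density at most $\delta_0$ have total probability at most $\delta_0$. By Steps 1 and 2, every regular $Q\in E$ is such a member with probability at least $c_0/4$ over $U$. Averaging over $U$ shows that the regular members of $E$ have probability at most $4\delta_0/c_0$.
\end{proof}

\subsection{Finding a common base}
\begin{lem}
\label{lem:base}
Suppose that $Q$ has no fan and no chain of length $q$. Then for every non-empty finite multiset $\Theta$ of tight points there is a base for which at least a fraction $(\log N)^{-O(1)}$ of $\Theta$ has residual less than $T_2$.
\end{lem}
\begin{proof}
\emph{Step 1: no concentration in slabs.} Put $\eta_0=(\eta/2)^q$. Let $\Sigma\subseteq\Theta$ be a frame that spans the affine hull of $\Theta$ and whose simplex has maximum volume. All points of $\Theta$ then have barycentric coordinates in $[-1,1]$. So $|\ell|\le D\|\ell\|_\Sigma$ on $\Theta$ for every affine $\ell$.

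Suppose some $\ell$ with $\|\ell\|_\Sigma>0$ satisfies $|\ell(t)|\le\gamma\|\ell\|_\Sigma$ for more than $\eta_0|\Theta|$ members. Then replace $\Theta$ by these members, choose a new frame, and repeat.

Each replacement lowers the dimension or multiplies the volume by at most $D!\,\gamma$. Indeed, if the dimension is unchanged, the volume ratio is $|\det C|$, where the rows of $C$ are the barycentric coordinates of the new frame. The matrix $C$ maps the vector of values of $\ell$ on $\Sigma$ to a vector whose maximum norm is at most $\gamma$ times as large. Cramer's rule, applied to the largest entry, gives $|\det C|\le D!\,\gamma$.

Volumes of frames lie between $\rho^d/d!$ and $O(1)$. The process therefore stops after $O(1)$ replacements. Call the resulting multiset $\Theta_0$ and its frame $\Sigma$.

\emph{Step 2: descent.} Say that $x$ \emph{splits} a multiset if each of the sets $\{\ell_x>0\}$ and $\{\ell_x\le0\}$ contains more than a fraction $\eta$ of it. Suppose that $j\le q$, that $|\Theta_{j-1}|\ge(\eta/2)^{j-1}|\Theta_0|$, and that $\Theta_{j-1}$ is split by an element $x$ of a rich class $G_j$ of scale $s_j$.

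By Step 1, at most $\eta_0|\Theta_0|\le(\eta/2)|\Theta_{j-1}|$ members have $|\ell_x|\le\gamma s_j$. So there is $t_j\in\Theta_{j-1}$ with $\ell_x(t_j)>\gamma s_j$. Moreover, $\Theta_j=\{t\in\Theta_{j-1}:\ell_x(t)<-\gamma s_j\}$ has at least $(\eta/2)|\Theta_{j-1}|$ members.

On $\Theta_0$, all functions of the class $G_j$ are within $\gamma s_j/2$ of $\ell_x$. They are therefore at least $\gamma s_j/2$ at $t_j$ and negative on $\Theta_j$. Thus $q$ rounds would produce a chain. So the descent stops earlier, at a multiset $\Theta_*$ that no element of a rich class splits. It contains a fraction $(\log N)^{-O(1)}$ of the original $\Theta$.

\emph{Step 3: the base.} Let $Y$ be the set of elements that split $\Theta_*$, and take the base defined by a centerpoint $t_0$ of $\Theta_*$. Let $x\notin Y$. Of the sets $\{\ell_x>0\}$ and $\{\ell_x\le0\}$, the one containing $t_0$ holds at least a fraction $1/D>\eta$ of $\Theta_*$. The other one therefore holds at most a fraction $\eta$, and $w_x$ is positive only there.

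On $\Theta_*$ we have $w_x\le D\|\ell_x\|_\Sigma$. Every $x\in Y$ lies in a class that is not rich or has $\|\ell_x\|_\Sigma<1/N$. Hence
\[
\sum_{x\in Y}\min\Big\{\max_{\Theta_*}w_x,\,1\Big\}^2\le O(\gamma^{-D}\log N)\cdot4D^2T_0+D^2\le T_1\enspace .
\]
If at least half of $\Theta_*$ had residual at least $T_2$, these members would form a fan. So more than half have residual less than $T_2$.
\end{proof}

\subsection{Covering the directions with small residual}
We begin with a multicolored variant of the argument of \citet{seidel1995} for the upper bound theorem.

\begin{lem}
\label{lem:rainbow}
Let $\mathcal R_1,\dots,\mathcal R_e$ be finite sets of affine functions on $\R^e$, and let $\mathcal P$ be the polyhedron on which all of them are non-positive. At most $2^e\sqrt{|\mathcal R_1|\cdots|\mathcal R_e|}$ points of $\mathcal P$ are the unique common zero of some $h_1\in\mathcal R_1,\dots,h_e\in\mathcal R_e$.
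\end{lem}
\begin{proof}
Fix a generic vector $g$. For such a point $u$, write $g=\sum_i\lambda_i\nabla h_i$, where all $\lambda_i\ne0$, and put $I=\{i:\lambda_i<0\}$. For every $u'$ we have $\ip g{u'-u}=\sum_i\lambda_ih_i(u')$.

Hence $u$ is the unique maximizer of $\ip g\cdot$ on the part of $\mathcal P$ where the $h_i$ with $i\in I$ vanish. It is also the unique minimizer on the part where the $h_i$ with $i\notin I$ vanish. Given $I$, either group of functions determines $u$. So each of the $2^e$ sets $I$ accounts for at most $\min\{\prod_{i\in I}|\mathcal R_i|,\prod_{i\notin I}|\mathcal R_i|\}$ points, which is at most the square root of the full product.
\end{proof}

\begin{lem}
\label{lem:cover}
Fix a base and $T\ge1$, and put $G=\sum_{x\in X}w_x$. The points of $\Gamma$ with residual at most $T$ can be covered by $(\nu T)^{d/2}(\log N)^{O(1)}$ simplices of diameter $O(1)$. On each of them, $G$ exceeds a sum of some of the functions $\pi_x\ell_x$ by at most $1/4$.
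\end{lem}
\begin{proof}
Replace $\ell_x$ by $\pi_x\ell_x$, so that $w_x=(\ell_x)_+$. Let $\Delta_0$ be a simplex of diameter $O(1)$ containing $[-W,W]^d$. Let $\Lambda=C_1\log^2N$ for a large constant $C_1$, and call the numbers $\delta=2^{-i}/\Lambda$, $0\le i\le\lceil\log_2\nu\rceil$, \emph{heights}.

For every $x$ and height $\delta$, choose an affine function $h_{x,\delta}$ within $\delta/2$ of $\ell_x-\delta$ on $\Delta_0$. Choose them so that their zero hyperplanes and the facets of $\Delta_0$ are in general position. \emph{Keep} $h_{x,\delta}$ independently with probability $\Lambda\delta$. In particular, all functions of the largest height are kept.

A function \emph{crosses} a simplex if it takes both signs on it. Only $N^{O(1)}$ sets of functions arise as the set crossing a simplex, and a set of $l$ functions of height $\delta$ has no kept member with probability at most $e^{-l\Lambda\delta}$. This is the net argument of \citet{haussler1987}. It shows that, for a constant $C_2$ depending only on $d$, with probability at least $3/4$:
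\begin{itemize}
\item[($*$)] every simplex, of any dimension, that no kept function crosses is crossed by at most $C_2\log N/(\Lambda\delta)$ functions of each height $\delta$.
\end{itemize}

\emph{Counting vertices.} Consider the arrangement of all the hyperplanes within $\Delta_0$. Call a vertex \emph{shallow} if, for each height $\delta$, at most $5T/\delta^2$ functions of that height are positive at it. We count, by the method of \citet{clarkson1989}, the shallow vertices that lie on a given $e$-dimensional face of $\Delta_0$ and are defined there by functions of given heights $\delta_1,\dots,\delta_e$.

Draw independent auxiliary samples $\mathcal R_i$, where $\mathcal R_i$ contains each function of height $\delta_i$ with probability $\mu_i=\delta_i^2/(10T)$. Take one of the vertices to be counted. With probability at least $\prod_i(\mu_i/2)$, each $\mathcal R_i$ contains its $i$-th defining function and no function that is positive at the vertex. By Lemma~\ref{lem:rainbow} and Jensen's inequality, the expected number of vertices for which this happens is at most $2^e\prod_i\sqrt{\nu\mu_i}$. So the number of these shallow vertices is $O(\prod_i\sqrt{\nu T}/\delta_i)$.

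All defining functions of such a vertex are kept with probability $\prod_i\Lambda\delta_i$, and the factors $\delta_i$ cancel. Summing over faces and heights, the arrangement of the kept hyperplanes has $(\nu T)^{d/2}(\log N)^{O(1)}$ shallow vertices in expectation. Fix an outcome in which ($*$) holds and this expectation is exceeded by at most a factor $4$.

\emph{The simplices.} Consider a closed full-dimensional cell of the kept arrangement in $\Delta_0$ that contains a point $t$ with $\res(t)\le T$. Let $u$ be a vertex of this cell. A function $h_{x,\delta}$ that is positive at $u$ either crosses the segment from $t$ to $u$ or is non-negative at $t$. In the second case $\ell_x(t)\ge\delta/2$, which holds for at most $4T/\delta^2$ elements. By ($*$), $u$ is shallow.

Subdivide all these cells barycentrically. By general position this gives at most $2^dd!$ simplices per shallow vertex, which is the claimed number.

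\emph{The error.} Let $\Delta$ be one of the simplices. Suppose that $\ell_x$ takes both signs on $\Delta$, and let $m_x=\max_\Delta\ell_x$. If $m_x>2\delta$, then $h_{x,\delta}$ crosses $\Delta$. This is impossible for the largest height, so $m_x\le2/\Lambda$.

By ($*$), the elements with $2\delta<m_x\le4\delta$ contribute at most $4C_2\log N/\Lambda$ to $\sum m_x$. Those with $m_x$ at most twice the smallest height contribute at most $2/\Lambda$. The total is $O(C_2\log^2N/\Lambda)$, which is at most $1/4$ for large $C_1$. On $\Delta$, the function $G$ exceeds the sum of the $\ell_x$ that are non-negative on $\Delta$ by at most this total.
\end{proof}

We can now combine the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
By Lemmas~\ref{lem:chain} and~\ref{lem:fan}, except with probability $N^{-a}$, a feasible $Q$ has no fan and no chain of length $q$. Let $\Theta$ be a multiset of tight points. By Lemma~\ref{lem:base} and Lemma~\ref{lem:cover} with $T=T_2$, one simplex $\Delta$ contains at least
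\[
|\Theta|\big/\big(\nu^{d/2}N^{\eps/2}(\log N)^{O(1)}\big)
\]
of its members. Let $g$ be the affine function that Lemma~\ref{lem:cover} provides for $\Delta$. Then $G-g\ge0$ everywhere and $G-g\le1/4$ on $\Delta$.

Let $b\ge1$ be a constant that is at least twice the diameter of $\Delta$, and put $\zeta=N^{-a-2}$. Let $\lambda_i(t)$ be the barycentric coordinates of $t$ in $\Delta$. Group the points of $\Delta$ by the integers $\lfloor\log_{1+\kappa/b}(\lambda_i(t)+\zeta)\rfloor$, $i=0,\dots,d$. There are $(\log N)^{O(1)}$ groups. For large $N$, one group therefore contains at least $|\Theta|/(\nu^{d/2}N^\eps)$ members of $\Theta$.

Let $t_0$ and $t$ belong to this group, and put $u=(t-t_0)/\kappa$. Since $|\lambda_i(t)-\lambda_i(t_0)|\le(\kappa/b)(\lambda_i(t_0)+\zeta)$, we have $\|u\|_\infty\le1$, and the barycentric coordinates of $t_0\pm u$ are at least $-\zeta$. So both points are within $O(\zeta)$ of $\Delta$. As $G-g$ is $O(N^{a+1})$-Lipschitz,
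\[
G(t_0+u)+G(t_0-u)-2G(t_0)\le1/2+o(1)\le1\enspace .
\]
Each $w_x$ is convex and differs from $(\ell_x)_+$ by an affine function, and $Q\subseteq X$. The same bound therefore holds for $H$. Thus $t\in t_0+\kappa M_1(t_0)$.
\end{proof}

\section{Additional Proofs}
\label{apx:add}
\begin{proof}[Proof of Lemma~\ref{lem:mac}]
The function $u\mapsto H(t+u)+H(t-u)-2H(t)$ is convex and vanishes at $0$, which gives (i). It equals $\psi(u)+\psi(-u)$, where $\psi(u)=H(t+u)-H_t(t+u)\ge0$. This gives (ii).

For (iii), put $M=M_\beta(t)$ and $e=t'-t$. If $e,u\in M/2$, then $e\pm u\in M$, so $\psi(e+u)+\psi(e-u)-2\psi(e)\le2\beta$. Hence $M/2\subseteq M_{2\beta}(t')\subseteq2M_\beta(t')$, that is, $M\subseteq4M_\beta(t')$. If $e\in M/8$, it follows that $-e\in M_\beta(t')/2$. We can then exchange the roles of $t$ and $t'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
We show by induction that the number is at most $C^{j+1}$ for a constant $C$ depending only on $d$. This is clear for $j=0$.

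Let $j\ge1$ and write $M(\cdot)=M_{\beta_{j-1}}(\cdot)$. Consider a center $t'\in t_0+M_{\beta_j}(t_0)/16$ of level $j$ whose parent has center $t$. Then $t'\in t_0+M(t_0)/16$ and $t'\in t+2^{-10}M(t)$. Applying Lemma~\ref{lem:mac}(iii) twice gives $t\in t_0+M(t_0)/8$.

By a volume argument, this set is covered by $O(1)$ translates of $M(t_0)/64$ centered at points $t_1$ inside it. By Lemma~\ref{lem:mac}(iii), each translate lies in $t_1+M(t_1)/16$. So $O(C^j)$ parents are involved.

Of two children of one parent, the later center has distance more than $\kappa_0/2$ from the earlier one, in the norm at the earlier one. If both lie in $t_0+M_{\beta_j}(t_0)/16$, their distance in $\|\cdot\|_{t_0,\beta_j}$ is more than $\kappa_0/8$. By a volume argument, each parent has $O(1)$ children in this set.
\end{proof}

\section{Summary of Notation}
\label{apx:notation}
\begin{center}
\begin{tabular}{ll}\toprule
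Symbol & Meaning\\\midrule
$P$, $n$; $Q$, $m$ & population and its size; subgroup and its size\\
$d$, $D$, $N$ & number of statistics, $d+1$, bound on all inputs\\
$v(x)$, $z(R)$ & statistic vector and its sum over $R$\\
$f$, $F$, $\hat f$ & objective, its function of $z(R)$, tight optimistic estimator\\
$H$, $c_\tau$ & support functions of the subset sums and of the integer sublevel set\\
$\ell_x$, $H_t$ & affine function of entity $x$ in a chart, tangent of $H$ at $t$\\
$M_\beta(t)$ & Macbeath region of $t$ with tolerance $\beta$\\
$X$, $\nu$, $\Gamma$ & ground set, its size, grid of directions\\
$\pi$, $w_x$, $\res$ & base, weights relative to it, residual\\\bottomrule
\end{tabular}
\end{center}

\end{document}
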